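# Smooth variational inequalities without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space. We prove that the following two properties are equivalent. First: for each closed subspace $Y$ of $X$ and each $C^1$ map $\Phi:Y\to Y^*$ whose derivative is uniformly continuous on bounded sets, the variational inequality for $\Phi$ has a solution in the unit ball of $Y$. Second: $X$ is reflexive and all spreading models of its normalized weakly null sequences are equivalent to the unit vector basis of $c_0$. Tsirelson's original space is an infinite-dimensional example. The same condition characterizes the validity of Brouwer's theorem for such maps in all closed subspaces of $X$. We also prove that, in $\ell_p$ with $1<p<\infty$, all $C^{k,\alpha}$ maps with $\Phi(0)\neq0$ admit solutions in all small balls if and only if $k+\alpha\geq p-1$. In particular, the existence part of Ricceri's theorem on $C^{1,1}$ maps holds in $\ell_p$ exactly when $p\leq3$.

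## 1. INTRODUCTION

Throughout, $X$ is a real Banach space, $Y$ denotes a closed linear subspace of $X$, and
$$B_r=\{x\in X:\|x\|\leq r\}.$$
Let $K\subseteq Y$ be non-empty, bounded, closed and convex, and let $\Phi$ be a map with values in $Y^*$, defined at least on $K$. The variational inequality for $\Phi$ in $K$ asks for a point $x_0\in K$ such that
$$\sup_{y\in K}\langle\Phi(x_0),x_0-y\rangle\leq0. \tag{1}$$

In finite dimension, every continuous $\Phi$ admits a solution (Hartman and Stampacchia [12]). In an infinite-dimensional Hilbert ball, even a continuous affine map may admit none (Frasca and Villani [9]). Indeed, a linear operator on a Hilbert space gives solutions for all such $K$ and all constant terms only if it is pseudomonotone (Ernst and Théra [7]).

So, existence theorems usually assume monotonicity or some form of weak continuity. For instance, if $K$ is weakly compact, Ky Fan's inequality ([8]) provides a solution under the condition

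$(a)$ the function $x\mapsto\langle\Phi(x),x-y\rangle$ is weakly lower semicontinuous in $K$, for every $y\in K$.

Ricceri ([18]) brought a different assumption into play, namely smoothness. He proved that, in a Hilbert space, a $C^{1,1}$ map with $\Phi(0)\neq0$ satisfying $(a)$ has a unique solution of (1) in each small ball, and that this point also solves the Minty inequality
$$\sup_{y\in K}\langle\Phi(y),x_0-y\rangle\leq0. \tag{2}$$
He later removed $(a)$ from this theorem ([19]).

This raises two questions about (1). Can smoothness alone, with no help from the shape of $K$, replace compactness? When it cannot, how much smoothness does a given ball require?

To state the answers, we fix some terms. A map on a ball is *uniformly smooth* if it is $C^1$ and its derivative is uniformly continuous. A map on $Y$ is *smooth* if it is $C^\infty$ and each of its derivatives is bounded on bounded sets.

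A normalized weakly null sequence $(u_n)$ generates the *spreading model* $(\tilde u_i)$ if
$$\Big\|\sum_{i=1}^Nb_i\tilde u_i\Big\|=\lim_{n_1<\dots<n_N,\ n_1\to\infty}\Big\|\sum_{i=1}^Nb_iu_{n_i}\Big\|$$
for all $N$ and all real $b_i$. We use the following standard facts ([3]). Each normalized weakly null sequence has a basic subsequence which generates a spreading model. After passing to a further subsequence, the two norms above agree within a factor $2$ whenever $n_1\geq N$. Finally, multiplying the $b_i$ by numbers in $[-1,1]$ at most doubles the left-hand side.

The relevant property of $X$ is

$(c)$ every spreading model generated by a normalized weakly null sequence in $X$ is equivalent to the unit vector basis of $c_0$, that is, $\sup_N\|\tilde u_1+\dots+\tilde u_N\|<\infty$.

Tsirelson's original space $T^*$ ([20]) is reflexive, infinite-dimensional and satisfies $(c)$.

Our main result (Theorem 2.3) says that the theorems of Hartman–Stampacchia and of Brouwer hold for smooth maps in all closed subspaces of $X$ exactly when $X$ is reflexive and satisfies $(c)$. In that case, $(a)$ is automatic for a uniformly smooth map, provided that $K$ lies in a fixed fraction of the ball where the map is defined. Theorem 2.4 gives a related result for weakly compact sets in $L^1$.

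The second question is treated in Theorem 2.5, for superreflexive spaces whose polynomials of low degree are weakly sequentially continuous. In $\ell_p$, the critical order of smoothness turns out to be $p-1$ (Theorem 2.6).

The closest earlier work belongs to smooth analysis in Banach spaces. Polynomials on $T^*$ are weakly sequentially continuous ([1]). Hájek ([10]) discovered that uniformly smooth functions on $c_0$ have the same property; see [6], [5] and [11] for other proofs and for $\mathcal L_\infty$-spaces. His argument is finite-dimensional, and we claim no novelty for the corresponding continuity statement in spaces such as $T^*$. We obtain it by a different route, Lindeberg's replacement method, which also applies to $L^1$. The new points are the characterizations and the critical order. Their negative parts use a smoothed form of a theorem of Lin and Sternfeld ([15]).

Two limitations should be stated. Theorem 2.3 concerns all closed subspaces at once: for $X$ alone we only have a sufficient condition and a necessary one (Remark 2.1). Also, our existence results concern (1) only, since (2) can fail in all balls even for an affine map (Remark 2.3).

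## 2. RESULTS

We start with an averaging inequality.

**THEOREM 2.1.** - *Let $x\in Y$, $R>0$, and let $f$ be a real $C^1$ function on $D=\{y\in Y:\|y-x\|\leq R\}$ such that*
$$\|f'(y)\|\leq L,\qquad \|f'(y)-f'(z)\|\leq\omega(\|y-z\|)$$
*for all $y,z\in D$, with $\omega$ non-decreasing. Let $\Omega$ be a finite probability space. Let $Z:\Omega\to Y$ and $\varphi_1,\dots,\varphi_N:\Omega\to[-1,1]$ satisfy $\|Z\|\leq R$ and*
$$\mathbf E\Big|\sum_{n\in I}\varphi_n\Big|\leq2\sqrt N$$
*for every $I\subseteq\{1,\dots,N\}$. Put $u_n=\mathbf E(\varphi_nZ)$. Then, for every integer $k\geq1$,*
$$\Big|\frac1N\sum_{n=1}^Nf(x+u_n)-f(x)\Big|\leq4R\,\omega\Big(\frac{2R}k\Big)+\frac{2LR(2k)^k}{\sqrt N}. \tag{3}$$

PROOF. Let $t_1,\dots,t_k$ be independent random points of $\Omega$. Put
$$V_{n,j}=\varphi_n(t_j)Z(t_j),\qquad S_{n,j}=x+\frac1k\sum_{i=1}^jV_{n,i}.$$
We compare both terms on the left of (3) with the average of the numbers $\mathbf Ef(S_{n,k})$.

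The points $S_{n,j}+\frac{k-j}ku_n$, $0\leq j\leq k$, lie in $D$ and lead from $x+u_n$ to $S_{n,k}$. The $j$-th increment is $(V_{n,j}-u_n)/k$. It has mean zero, has norm at most $2R/k$, and is independent of the preceding point. Hence the first-order terms in Taylor's formula have zero expectation, and
$$|\mathbf Ef(S_{n,k})-f(x+u_n)|\leq2R\,\omega(2R/k). \tag{4}$$

On the other hand,
$$\Big|f(S_{n,j})-f(S_{n,j-1})-\frac1k\langle f'(S_{n,j-1}),V_{n,j}\rangle\Big|\leq\frac Rk\,\omega(R/k). \tag{5}$$
Fix $j$ and $t_1,\dots,t_{j-1}$. Split $[-1,1]$ into $2k$ intervals of length $1/k$. Put two indices $n,m$ in the same class if $\varphi_n(t_i)$ and $\varphi_m(t_i)$ lie in the same interval for every $i<j$. There are at most $(2k)^k$ classes, and $\|S_{n,j-1}-S_{m,j-1}\|\leq R/k$ within a class.

In a class $I$, replace all the derivatives $f'(S_{n,j-1})$ by one of them. Taking the expectation with respect to $t_j$, we get
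$$\Big|\mathbf E_{t_j}\sum_{n\in I}\langle f'(S_{n,j-1}),V_{n,j}\rangle\Big|\leq\mathrm{card}(I)\,R\,\omega(R/k)+2LR\sqrt N.$$
Summing over the classes and over $j$, and using (5), we obtain
$$\Big|\frac1N\sum_{n=1}^N\mathbf Ef(S_{n,k})-f(x)\Big|\leq2R\,\omega(R/k)+\frac{2LR(2k)^k}{\sqrt N}.$$
Together with (4), this gives (3). $\triangle$

The next result supplies the maps without solutions. We denote by $\Delta$ the convex hull of the unit vectors of $c_0$, and by $q'$ the exponent conjugate to $q$.

**THEOREM 2.2.** - *There exist $\delta>0$ and two $C^\infty$ maps $A,F:c_0\to\ell_1$ with the following properties:*

$(b_1)$ *$A(\xi)\in\Delta$ and $\langle F(\xi),\xi-A(\xi)\rangle\geq1$ for all $\xi\in c_0$;*

$(b_2)$ *for each $j\geq0$, the norms of $A^{(j)}(\xi)$ and $F^{(j)}(\xi)$ are bounded by a constant depending only on $j$ and on $N(\xi):=\mathrm{card}\{n:|\xi_n|>\delta/8\}$.*

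*Moreover, for each even integer $q\geq2$, there are a $C^\infty$ map $G:\ell_q\to\ell_{q'}$ and constants $C_j$ such that*
$$\langle G(\xi),\xi-A(\xi)\rangle\geq1,\qquad\|G^{(j)}(\xi)\|\leq C_j(1+\|\xi\|_q)^{-j} \tag{6}$$
*for all $\xi\in\ell_q$ and $j\geq0$.*

PROOF. By the theorem of Lin and Sternfeld ([15]), every convex subset of a normed space which is not totally bounded has a Lipschitzian self-map with positive minimal displacement. So there are $d>0$, $l\geq1$ and a map $g:\Delta\to\Delta$, Lipschitzian with constant $l$ for the norm of $c_0$, such that $\|g(b)-b\|_\infty\geq d$ for all $b\in\Delta$. Put $\delta=d/(6l)$.

Choose a $C^\infty$ function $\beta:\mathbf R\to[0,1]$ which equals $1$ on $[-\frac14,\frac14]$, vanishes outside $]-\frac34,\frac34[$, and whose integer translates have sum $1$. For each finitely supported sequence $\nu$ of integers, set
$$w_\nu(\xi)=\prod_n\beta(\xi_n/\delta-\nu_n),$$
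and choose $b_\nu\in\Delta$ with $\|b_\nu-\delta\nu\|_\infty\leq\mathrm{dist}(\delta\nu,\Delta)+\delta$. We have $\sum_\nu w_\nu=1$ on $c_0$. Define
$$A(\xi)=\sum_\nu w_\nu(\xi)g(b_\nu).$$
On the ball of radius $\delta/8$ about $\xi$, at most $2^{N(\xi)}$ of the functions $w_\nu$ are not identically zero, and each of them is a product of $N(\xi)$ of the displayed factors. Hence $A$ is $C^\infty$, takes its values in $\Delta$, and satisfies $(b_2)$.

We claim that
$$\|\xi-A(\xi)\|_\infty\geq\delta \tag{7}$$
for all $\xi$. Suppose that (7) fails at $\xi$. If $w_\nu(\xi)\neq0$, then $\|\xi-\delta\nu\|_\infty<\delta$, so that $\|A(\xi)-\delta\nu\|_\infty<2\delta$. It follows that $\|b_\nu-\delta\nu\|_\infty<3\delta$, and hence $\|b_\nu-A(\xi)\|_\infty<5\delta$. Consequently,
$$\|A(\xi)-g(A(\xi))\|_\infty\leq\sum_\nu w_\nu(\xi)\|g(b_\nu)-g(A(\xi))\|_\infty\leq5l\delta<d,$$
which is impossible.

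Let $\phi$ be an odd non-decreasing $C^\infty$ function, equal to $0$ on $[0,\delta/2]$ and to $1/\delta$ on $[\delta,\infty[$. Define
$$F(\xi)=\big(\phi(\xi_n-A(\xi)_n)\big)_n.$$
Then $(b_1)$ follows from (7). Near $\eta\in c_0$, the map $\eta\mapsto(\phi(\eta_n))_n$ involves only the coordinates with $|\eta_n|>\delta/4$. For $\eta=\xi-A(\xi)$, there are at most $N(\xi)+8/\delta$ of them. The chain rule now gives $(b_2)$ for $F$.

Finally, let $q$ be even, and let $H(\xi)=\|\xi\|_q^{1-q}(\xi_n^{q-1})_n$ be the derivative of the norm of $\ell_q$. Away from $0$, this map is $C^\infty$ and homogeneous of degree $0$, and each of its derivatives is bounded on the unit sphere. If $\|\xi\|_q\geq2$, then
$$\langle H(\xi),\xi-A(\xi)\rangle\geq\|\xi\|_q-1\geq1.$$
Take a $C^\infty$ function $\chi$ of $\|\xi\|_q^q$, with values in $[0,1]$, equal to $1$ for $\|\xi\|_q\leq2$ and to $0$ for $\|\xi\|_q\geq3$. Since $N(\xi)$ is bounded for $\|\xi\|_q\leq3$, the map $G=\chi F+(1-\chi)H$ satisfies (6). $\triangle$

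We can now prove the main result.

**THEOREM 2.3.** - *For a real Banach space $X$, the following five assertions are equivalent:*

$(i)$ *$X$ is reflexive and satisfies $(c)$.*

$(ii)$ *There is $\lambda\in\,]0,1[$ with the following property. Let $Y$ be a closed subspace, $\rho>0$, and $K$ a non-empty closed convex subset of $Y\cap B_{\lambda\rho}$. Then every uniformly smooth $\Phi:Y\cap B_\rho\to Y^*$ satisfies $(a)$ and admits a solution of (1) in $K$, and every uniformly smooth $\Psi:Y\cap B_\rho\to Y$ with $\Psi(K)\subseteq K$ has a fixed point in $K$.*

$(iii)$ *For every closed subspace $Y$, every smooth $\Phi:Y\to Y^*$ admits a solution of (1) in $Y\cap B_1$.*

$(iv)$ *For every closed subspace $Y$, every smooth $\Psi:Y\to Y$ which maps $Y\cap B_1$ into itself has a fixed point in $Y\cap B_1$.*

$(v)$ *For every closed subspace $Y$ and every equivalent norm on $Y$, every smooth $\Phi:Y\to Y^*$ with $\Phi(0)\neq0$ admits a solution of (1) in all sufficiently small balls of that norm centered at $0$.*

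PROOF. Assume $(i)$. Let $\kappa$ be the supremum of $\|\sum_{i\leq N}\pm\tilde u_i\|$ over all $N$, all signs and all spreading models as in $(c)$, with $\kappa=0$ if there are none.

We first show that $\kappa<\infty$. Otherwise, for each $j$, there is a model $(\tilde u_i^j)_i$ in which one of these sums has norm at least $4^j$. By Proposition 3.2 of [2], for any sequence of such models there is a seminormalized weakly null sequence in $X$ whose spreading model $(\tilde v_i)$ satisfies
$$\Big\|\sum_ib_i\tilde u_i^j\Big\|\leq2^j\Big\|\sum_ib_i\tilde v_i\Big\|$$
for all $j$ and all finitely supported $(b_i)$. After normalization, this contradicts $(c)$.

Put $\lambda=1/(2\kappa+3)$, and fix $Y,\rho,K$ as in $(ii)$. We claim that every uniformly smooth $f:Y\cap B_\rho\to\mathbf R$ is weakly sequentially continuous in $K$.

If not, replacing $f$ by $-f$ if necessary, we find $\epsilon>0$, $x\in K$ and a weakly null sequence $(u_n)$ such that
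$$x+u_n\in K,\qquad f(x+u_n)\geq f(x)+\epsilon.$$
We may assume that $\|u_n\|\to t$, where $0<t\leq2\lambda\rho$, and that $(u_n/\|u_n\|)$ generates a spreading model. Put $R=2(\kappa+1)\lambda\rho$, so that $\|x\|+R\leq\rho$. For each $N$, there is a set $I$ of $N$ indices such that $\|\sum_{n\in I}\pm u_n\|\leq R$ for all signs.

Apply Theorem 2.1 on $\Omega=\{-1,1\}^I$ with the uniform measure, taking the coordinates as the $\varphi_n$ and $Z=\sum_{n\in I}\varphi_nu_n$. Then $\mathbf E(\varphi_nZ)=u_n$, so $\epsilon$ does not exceed the right-hand side of (3). Letting $N\to\infty$ and then $k\to\infty$, we reach a contradiction. The claim is proved.

Since $K$ is weakly compact, the Eberlein–Šmulian theorem shows that $f$ is weakly continuous in $K$. Taking $f(x)=\langle\Phi(x),x-y\rangle$, we get $(a)$, and Ky Fan's inequality gives a solution of (1). Taking $f=x^*\circ\Psi$ with $x^*\in Y^*$, we see that $\Psi$ is weakly continuous from $K$ into itself, and the Schauder–Tychonoff theorem gives a fixed point. Thus $(ii)$ holds.

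Since $\rho$ is arbitrary, $(ii)$ implies $(iii)$, $(iv)$ and $(v)$. It remains to show that these three assertions all fail when $(i)$ fails.

First, let $X$ be non-reflexive. By James's theorem ([13]), some $x^*\in X^*$ does not attain its supremum on $B_1$. The constant map $\Phi=-x^*$ disproves $(iii)$ and $(v)$.

To disprove $(iv)$, choose $x_n\in B_1$ with $x^*(x_n)\to\|x^*\|$. Choose also a $C^\infty$ function $\theta:\mathbf R\to[0,1]$, with bounded derivatives, which is positive exactly on $]0,\infty[$. The map
$$\Psi(x)=x+\sum_{n\geq1}2^{-n}\theta(x^*(x_n-x))(x_n-x)$$
is smooth and sends $B_1$ into itself. It satisfies $x^*(\Psi(x))>x^*(x)$ on $B_1$, so it has no fixed point there.

Now suppose that $(c)$ fails. Then there is a normalized weakly null basic sequence $(u_n)$ whose spreading model satisfies $\|\tilde u_1+\dots+\tilde u_N\|\to\infty$. We may assume the comparison within a factor $2$ recalled in the Introduction. By Odell's theorem ([16]), every normalized weakly null sequence has a subsequence for which
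$$\Big\|\sum_{n\in I}b_nu_n\Big\|\leq3\Big\|\sum_nb_nu_n\Big\|\quad\hbox{whenever }\ \mathrm{card}(I)\leq\min I. \tag{8}$$
So we may assume (8) as well. Let $Y$ be the closed span of $(u_n)$. Dropping one vector beforehand, we may assume $Y\neq X$. The coefficient functionals $h_n\in Y^*$ form a bounded sequence. We claim that
$$\sup_{y\in Y\cap B_1}\mathrm{card}\{n:|h_n(y)|>\epsilon\}<\infty\quad\hbox{for every }\epsilon>0. \tag{9}$$

Indeed, suppose that the set in (9) contains $2N$ indices, and let $n_1<\dots<n_N$ be the last $N$ of them. Then $n_1>N$, and (8) gives
$$\epsilon\|\tilde u_1+\dots+\tilde u_N\|\leq2\Big\|\sum_ih_{n_i}(y)\tilde u_i\Big\|\leq4\Big\|\sum_ih_{n_i}(y)u_{n_i}\Big\|\leq12.$$
This bounds $N$ and proves (9).

Consider the bounded linear operators $S:Y\to c_0$ and $U:\ell_1\to Y$ given by $Sy=(h_n(y))_n$ and $Ub=\sum_nb_nu_n$. Note that $SUb=b$. With $A,F$ as in Theorem 2.2, put
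$$\Phi(y)=S^*F(Sy),\qquad\Psi(y)=UA(Sy). \tag{10}$$
By (9) and $(b_2)$, both maps are smooth. By $(b_1)$, for all $y\in Y$,
$$\Psi(y)\in Y\cap B_1,\qquad\langle\Phi(y),y-\Psi(y)\rangle=\langle F(Sy),Sy-A(Sy)\rangle\geq1. \tag{11}$$
Hence $(iii)$ and $(iv)$ fail.

To disprove $(v)$, take $v\in X\setminus Y$. Identify $\mathbf Rv\oplus Y$ with $\mathbf R\times Y$, and give it the equivalent norm $\max\{|t|,\|y\|\}$. Let $\zeta\geq0$ be a $C^\infty$ function which is positive exactly on $]\frac12,2[$. For $i\geq0$, the map
$$\Phi_i(t,y)=\zeta(2^it)\Ph(y/t),$$
extended by $0$ for $t\leq0$, is smooth. Choose $c_i>0$ so that the derivatives of $c_i\Phi_i$ of order at most $i$ are bounded by $2^{-i}$ on the ball of radius $i+1$. Then
$$\widehat\Phi(t,y)=\Big(-1,\ \sum_{i\geq0}c_i\Phi_i(t,y)\Big)$$
is smooth and $\widehat\Phi(0)\neq0$. For $0<t\leq1$, its second component is a positive multiple of $\Phi(y/t)$.

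Suppose that $(t,y)$ solves (1) for $\widehat\Phi$ in the ball of radius $r\in\,]0,1]$. Testing with $(r,y)$ gives $t=r$. Testing with $(r,r\Psi(y/r))$ then contradicts (11). So there is no solution in any of these balls. $\triangle$

In particular, in $T^*$, every $C^2$ map defined near $0$ admits a solution of (1) in all non-empty closed convex subsets of some ball about $0$. Indeed, such a map is $C^{1,1}$ near $0$. For a ball of prescribed radius, some uniformity is needed: formula (10), applied to the unit vector basis of $T^*$, gives a $C^\infty$ map on $T^*$ with no solution in $B_1$.

**REMARK 2.1.** - Suppose that $(iii)$ is assumed only for $Y=X$. Then $X$ is reflexive, and every spreading model of a normalized weakly null sequence $(h_n)$ in $X^*$ is equivalent to the unit vector basis of $\ell_1$.

Indeed, reflexivity follows as above. If the model is not equivalent to that basis, then $\|\tilde h_1+\dots+\tilde h_N\|=o(N)$ ([3]). Pass to a basic subsequence satisfying the comparison within a factor $2$. If $x\in B_1$ and $|h_n(x)|>\epsilon$ for $2N$ indices, the last $N$ of them give $N\epsilon\leq4\|\tilde h_1+\dots+\tilde h_N\|$. Hence (9) holds with $Y=X$. The coefficient functionals of $(h_n)$ extend to a bounded sequence $(u_n)$ in $X^{**}=X$. After rescaling, (10) gives a smooth map with no solution in $B_1$.

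We do not know how to close the gap between this necessary condition and $(c)$.

Theorem 2.1 also applies to $L^1$, where $(c)$ fails.

**THEOREM 2.4.** - *Let $\mu$ be a probability measure, and let $K$ be a non-empty bounded closed convex subset of $L^1(\mu)$. Then $K$ is weakly compact if and only if (1) has a solution in $K$ for every $\Phi:L^1(\mu)\to L^\infty(\mu)$ which is uniformly smooth on each ball.*

PROOF. The "if" part follows from James's theorem, applied to constant maps. For the converse, arguing as in the preceding proof, it suffices to show that a real function $f$ on $L^1(\mu)$ which is uniformly smooth on each ball is weakly sequentially continuous.

Suppose that $(u_n)$ is weakly null and $f(x+u_n)\geq f(x)+2\epsilon$ for some $\epsilon>0$ and all $n$. Since $f$ is Lipschitzian on bounded sets, there is $\eta>0$ such that $f(x+u)\geq f(x)+\epsilon$ whenever $\|u-u_n\|_1\leq3\eta$ for some $n$.

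By uniform integrability, there are $M>0$ and functions $v_n$ with $|v_n|\leq M$ and $\|u_n-v_n\|_1\leq\eta$. We may assume that $v_n\to v$ weakly in $L^2(\mu)$. Then $|v|\leq M$ and $\|v\|_1\leq\eta$. The functions $\psi_n=(v_n-v)/(2M)$ take values in $[-1,1]$ and are weakly null in $L^2(\mu)$. Passing to a subsequence, we may assume that
$$\Big|\int\psi_n\psi_m\,d\mu\Big|\leq2^{-n-m}\quad\hbox{for }n\neq m.$$
Hence $\|\sum_{n\in I}\psi_n\|_1\leq\sqrt{N+1}$ for all $I\subseteq\{1,\dots,N\}$.

Fix $N$. Choose a finite partition $\Omega$ into sets of positive measure, so fine that the conditional expectations $\varphi_n$ of $\psi_n$ satisfy $2M\|\varphi_n-\psi_n\|_1\leq\eta$ for $n\leq N$. Give $Q\in\Omega$ the probability $\mu(Q)$, and put
$$Z(Q)=\frac{2M}{\mu(Q)}\mathbf 1_Q.$$
The assumptions of Theorem 2.1 hold with $R=2M$. Moreover, $\mathbf E(\varphi_nZ)=2M\varphi_n$ lies within $3\eta$ of $u_n$. Thus $\epsilon$ does not exceed the right-hand side of (3), for all $N$ and $k$. This is impossible. $\triangle$

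We turn to the second question, in which the norm is fixed and its convexity can help. Write $s>0$ as $s=k+\alpha$, where $k\geq0$ is an integer and $0<\alpha\leq1$. For a $C^{k,\alpha}$ map $\Phi$ on a ball, $[\Phi]_s$ denotes the $\alpha$-Hölder constant of $\Phi^{(k)}$. The class $C^{1,1}$ corresponds to $s=2$.

**THEOREM 2.5.** - *Let $X$ be superreflexive and let $s=k+\alpha$. Consider the following assertions:*

$(j)$ *there is $c>0$ such that, for each $r>0$, every $C^{k,\alpha}$ map $\Phi:B_r\to X^*$ with*
$$\sup_{B_r}\|\Phi-\Phi(0)\|+r^s[\Phi]_s\leq c\|\Phi(0)\| \tag{12}$$
*admits a solution of (1) in $B_r$;*

$(jj)$ *there is $b>0$ such that $\|x\|\leq1-bt^{s+1}$ whenever a sequence $(x_n)$ in $B_1$ converges weakly to $x$ and $\|x_n-x\|\to t$.*

*Then $(j)$ implies $(jj)$. If every continuous real polynomial on $X$ of degree at most $k+1$ is weakly sequentially continuous, the two assertions are equivalent.*

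PROOF. Assume $(jj)$ and the hypothesis on polynomials. We use the Galerkin argument familiar from the theory of pseudomonotone operators ([4]). Put $c=b/(b+2)$ and let $\Phi$ satisfy (12). The case $\Phi(0)=0$ is trivial, so, by scaling, we may assume $r=1$ and $\|\Phi(0)\|=1$. Choose $v\in B_1$ with $\langle\Phi(0),v\rangle=-1$.

For each finite-dimensional subspace $E$, let $x_E$ solve (1) in $E\cap B_1$. Let $x$ be a weak cluster point of the net $(x_E)$, and fix $y\in B_1$. The point $x$ lies in the weak closure of the set $\{x_E:x,y,v\in E\}$. By the Eberlein–Šmulian theorem, it is the weak limit of a sequence $(x_n)$ from that set. We may assume that $\|x_n-x\|\to t$.

For $0\leq i\leq k$, the function $u\mapsto\langle\Phi^{(i)}(x)(u,\dots,u),u\rangle$ is a homogeneous polynomial of degree $i+1$. So it tends to $0$ along $(x_n-x)$. Taylor's formula at $x$ then gives
$$\liminf_n\langle\Phi(x_n),x_n-x\rangle\geq-c\,t^{s+1}.$$
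Test the inequality satisfied by $x_n$ with the point $x+(1-\|x\|)v\in B_1$. Using (12) and $(jj)$, we get
$$\langle\Phi(x_n),x_n-x\rangle\leq(1-\|x\|)\langle\Phi(x_n),v\rangle\leq-b(1-c)t^{s+1}=-2c\,t^{s+1}.$$
Hence $t=0$. We can therefore pass to the limit in $\langle\Phi(x_n),x_n-y\rangle\leq0$. Since $y$ was arbitrary, $x$ solves (1).

Now suppose that $(jj)$ fails, and fix $\epsilon>0$. There are $x_n\in B_1$ converging weakly to some $x$, with $\|x_n-x\|\to t\in\,]0,2]$ and
$$1-\|x\|<\eta:=\epsilon t^{s+1}.$$
Take a norm-one $x^*\in X^*$ with $x^*(x)=\|x\|$, and put $u_n=x_n-x$. Passing to a subsequence, we may assume that $x^*(x_n)\geq1-\eta$, that $t/2\leq\|u_n\|\leq2t$, and that $(u_n)$ is basic with constant at most $2$.

Extend the coefficient functionals of $(u_n)$ to $X$, with norms at most $8/t$. Pass to a weakly convergent subsequence of these extensions and subtract its limit, which vanishes at every $u_n$. We obtain a weakly null sequence $(h_n)$ in $X^*$, biorthogonal to $(u_n)$, with $1/(2t)\leq\|h_n\|\leq16/t$. We may assume that $(h_n)$ is also basic with constant at most $2$.

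In a superreflexive space, all normalized basic sequences with constant at most $2$ satisfy a common upper $\ell_p$-estimate, for some $p>1$ ([14]). Applying this in $X^*$, we find an even integer $q$ and a constant $C$, depending only on $X$, such that
$$\Big\|\sum_nb_nh_n\Big\|\leq\frac Ct\|(b_n)\|_{q'}.$$
Thus $Sy=(h_n(y))_n$ defines an operator $S:X\to\ell_q$ of norm at most $C/t$. With $G$ as in Theorem 2.2, put
$$\Phi(y)=-x^*+2\eta\,S^*G(S(y-x)).$$

Given $y\in B_1$, let $\xi=S(y-x)$ and $z=\sum_nA(\xi)_nx_n$. Then $z\in B_1$ and $S(y-z)=\xi-A(\xi)$. By (6),
$$\langle\Phi(y),y-z\rangle\geq x^*(z)-x^*(y)+2\eta\geq\eta>0.$$
So (1) has no solution in $B_1$.

On the other hand, $G$ is bounded, and $G^{(k)}$ is bounded and Lipschitzian, hence $\alpha$-Hölder. Therefore
$$\sup\|\Phi+x^*\|\leq C'\frac\eta t\leq2^sC'\epsilon,\qquad[\Phi]_s\leq C'\frac\eta{t^{s+1}}=C'\epsilon,$$
where $C'$ depends only on $X$ and $s$. For any given $c>0$, (12) holds with $r=1$ when $\epsilon$ is small. Hence $(j)$ fails. $\triangle$

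In $\ell_p$, this determines the critical order. Below that order, a single map fails in all small balls.

**THEOREM 2.6.** - *Let $X=\ell_p$, with $1<p<\infty$, and let $s=k+\alpha$.*

*If $s\geq p-1$, then every $C^{k,\alpha}$ map $\Phi:B_\rho\to\ell_{p'}$ with $\Phi(0)\neq0$ admits a solution of (1) in $B_r$ for all sufficiently small $r>0$.*

*If $s<p-1$, there is a $C^{k,\alpha}$ map $\Phi:B_1\to\ell_{p'}$ with $\Phi(0)\neq0$ which admits no solution of (1) in $B_r$ for any $r\in\,]0,1]$.*

PROOF. On a ball, the classes $C^{k,\alpha}$ decrease as $s$ increases. So, for the first assertion, we may take $s=p-1$. Then $k+1<p$, and polynomials of degree less than $p$ on $\ell_p$ are weakly sequentially continuous ([17]). In the situation of $(jj)$, we have $\|x\|^p+t^p\leq1$, so $(jj)$ holds with $b=1/p$. Since (12) holds for all small $r$, Theorem 2.5 applies.

Let $s<p-1$. Choose $\gamma>1$ so large that
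$$\sigma:=(\gamma-1)(p-1)\geq\gamma s.$$
Fix an even integer $q\geq p$. Since $\ell_p\subseteq\ell_q$ and $\ell_{q'}\subseteq\ell_{p'}$, the map $G$ of Theorem 2.2 sends $\ell_p$ into $\ell_{p'}$. Write the points of $X$ as $x=(t,\xi)\in\mathbf R\oplus_p\ell_p$, and define
$$\Theta(t,\xi)=\begin{cases}t^\sigma G(t^{-\gamma}\xi)&\hbox{if }t>0,\\0&\hbox{if }t\leq0,\end{cases}\qquad\Phi(x)=(-1,\Theta(x)).$$

We first check the regularity. Differentiation in $\xi$ produces a factor $t^{-\gamma}$. Differentiation in $t$ produces a factor $t^{-1}$ and replaces $G(\zeta)$ by a linear combination of $G(\zeta)$ and $G'(\zeta)\zeta$. This combination again satisfies the second estimate in (6), with other constants. Consequently, for $0<t\leq1$,
$$\|\Theta^{(j)}(t,\xi)\|\leq M_jt^{\sigma-\gamma j}\leq M_jt^{\gamma(s-j)}. \tag{13}$$
The last exponent is positive for $j\leq k$ and exceeds $1$ for $j<k$. Thus $\Theta$ is $C^k$, and its derivatives vanish for $t\leq0$.

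Let $x=(t,\xi)$ and $x'=(t',\xi')$ lie in $B_1$, with $t'\leq t$ and $t>0$, and put $d=\|x-x'\|$. If $d\geq t^\gamma/2$, then (13) gives
$$\|\Theta^{(k)}(x)-\Theta^{(k)}(x')\|\leq2M_kt^{\gamma\alpha}\leq4M_kd^\alpha.$$
If $d<t^\gamma/2$, then $t'>t/2$, and the same difference is at most
$$M_{k+1}(t/2)^{\gamma(\alpha-1)}d\leq2^\gamma M_{k+1}d^\alpha.$$
So $\Phi$ is $C^{k,\alpha}$ on $B_1$.

Suppose that $x=(t,\xi)$ solves (1) in $B_r$. Since $\Phi(x)\neq0$, the vector $-\Phi(x)$ is a positive multiple of $J(x)$, where $J$ replaces each coordinate $\tau$ by $\mathrm{sgn}(\tau)|\tau|^{p-1}$. The first coordinate shows that $t>0$ and that the multiplier is $t^{1-p}$. With $\zeta=t^{-\gamma}\xi$, the remaining coordinates give $J(\zeta)=-G(\zeta)$. By (6) and the convexity of $\|\cdot\|_p^p$, we obtain
$$-1\geq\langle J(\zeta),\zeta-A(\zeta)\rangle\geq\frac{\|\zeta\|_p^p-\|A(\zeta)\|_p^p}p\geq-\frac1p,$$
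a contradiction. $\triangle$

We close with two examples which mark the limits of these results.

**REMARK 2.2.** - The hypothesis on polynomials cannot be omitted from Theorem 2.5. Let $X=L^p([0,2])$ with $p>2$. By Clarkson's inequality, $(jj)$ holds for $s=p-1$. Nevertheless, there is a polynomial map $\Phi$ with $\Phi(0)\neq0$ and with no solution in any small ball.

Let $H=L^2([0,1])$. Let $W:H\to L^{p'}([1,2])\subseteq X^*$ be a linear map such that each $Wh$ is a centered Gaussian variable on $[1,2]$ with variance $\|h\|^2$. Fix an integer $m$ with $m(p-2)>p-1$. For $x\in X$, put
$$t=\int_0^1x,\qquad\xi=W^*x,\qquad h(\tau)=\tau\xi(\tau)+t^m(1-\tau),$$
and define $\Phi(x)=-\mathbf 1_{[0,1]}-Wh$.

A solution $x$ in $B_r$ is a positive multiple of $-\mathrm{sgn}(\Phi(x))|\Phi(x)|^{p'-1}$. It follows that $0<t\leq r$. Also $h\neq0$, since $h=0$ would give $\xi=0$, against the definition of $h$. Hence $\xi=c_pt\|h\|^{p'-2}h$, where $c_p$ is the $p'$-th absolute moment of a standard Gaussian variable. Equivalently,
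$$h=\Lambda\xi,\qquad\Lambda=(c_pt)^{1-p}\|\xi\|^{p-2}>0.$$
Thus $(\Lambda-\tau)\xi(\tau)=t^m(1-\tau)$. Since $\xi\in H$, this forces $\Lambda\geq1$ and then $\|\xi\|\leq t^m$. Therefore $c_p^{p-1}\leq t^{m(p-2)-(p-1)}$, which is false for small $r$.

**REMARK 2.3.** - For $p>2$, the other two conclusions of [18], uniqueness and the solvability of (2), fail in $\ell_p$ even for the affine map
$$\Phi(x)=(-1,-x_2,0,0,\dots).$$
In each ball $B_r$, (1) is solved by $(r,0,0,\dots)$. It is also solved by the point $(x_1,x_2,0,\dots)$ of norm $r$ with $x_1,x_2>0$ and $x_2^{p-2}=x_1^{p-1}$.

If $z$ solved (2), we would have $\langle\Phi(x),z-x\rangle\leq0$ for each solution $x$ of (1). By strict convexity, $x$ is the only minimum point of the functional $\Phi(x)$ on $B_r$, so $z=x$. Since there are two different solutions of (1), no such $z$ exists.
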